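# Dirichlet processes as moment-ordered reference priors for non-parametric Bayesian analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** We derive reference priors, in the sense of Berger and Bernardo, for a completely unknown distribution on a bounded interval, taking its moments in increasing order as the parameters. When a sample is observed directly, a Dirichlet process with total mass 1/2 and an explicit base measure is a reference prior. It is the only one with independent canonical moments. When the sample is observed with normal errors of known variance, as in the compound decision problem, there is exactly one reference prior. It has a continuous density, bounded away from 0 and ∞, with respect to the Dirichlet process with total mass 1 and a logit-Cauchy base measure. The same process arises for a class of smooth non-normal likelihoods. An analogous result on the circle has a uniform base measure of mass 1. We verify that these priors maximize the missing information about each moment given the earlier ones, against changes of finite divergence in its conditional distribution. For direct observation, a related ordering leads to a limit of Dirichlet process model on the real line.

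*Keywords*: Canonical moments; Compound decision problem; Dirichlet process; Local mass; Missing information; Reference prior

## 1. Introduction

Every use of the Dirichlet process (Ferguson, 1973) requires a base measure, and there is no agreed default. Sending the total mass to 0 gives the Bayesian bootstrap (Rubin, 1981) when the sample is seen directly. Bush *et al.* (2010) showed that, when it is seen with error, this limit forces all the unknown means into one cluster. So does spreading a fixed mass ever more widely. Their remedy, the limit of Dirichlet (LIMDIR) process model, holds the local mass fixed, and they suggested that the reference priors of Bernardo (1979) might be adapted to this setting.

The LIMDIR construction presupposes the Dirichlet process and leaves the local mass to be elicited. Two questions therefore remain. Would a formal rule for non-informative priors lead to the Dirichlet process at all? If so, which base measure would it select?

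We answer both questions for the ordered reference prior rule of Berger and Bernardo (1992a, b). The unknown distribution lives on a bounded interval and is otherwise unrestricted. Its parameters are taken in the classical order: mean, variance, skewness and so on. The rule makes no mention of discreteness, clustering or conjugacy, yet it produces the Dirichlet process. For direct observation, the solution with independent canonical moments is exactly a Dirichlet process, of mass 1/2. For observation with normal errors of known variance, the solution is unique among all priors and is a Dirichlet process of mass 1 reweighted by a bounded continuous function. Both base measures are explicit, and the second does not depend on the error variance.

We know of no earlier derivation of a reference prior for a fully non-parametric model. Our approach differs from those of Ghosal *et al.* (1997), who built non-informative priors from packing numbers, Clarke and Ghosal (2010), who treated exponential families of growing dimension, and Terenin and Draper (2017), whose invariance argument gives the Dirichlet process of mass 0. Berger *et al.* (2015) reached a total mass near 1 for large multinomial models by other criteria. Our main borrowed tool is the distribution of canonical moments in beta ensembles (Killip and Nenciu, 2004; Gamboa and Rouault, 2010). That such ensembles have Dirichlet process limits was shown by Nakano *et al.* (2026).

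Section 2 defines and derives the reference priors. Section 3 draws the consequences for the choice of base measure and for LIMDIR models. Section 4 contains conclusions, and Appendix A contains an entropy calculation.

## 2. The reference model

Let $G$ be a distribution on $[0,1]$. Any bounded interval can be brought to this form by an affine map. The model is

$$G\sim\Pi;\qquad \theta_1,\dots,\theta_n\mid G\overset{\text{IID}}{\sim}G;\qquad X_i\mid\theta_i\overset{\text{ind}}{\sim}P_{\theta_i}. \tag{1}$$

We consider three kinds of likelihood.

(a) *Direct*: $X_i=\theta_i$.

(b) *Normal*: $P_\theta=N(\theta,\sigma^2)$ with $\sigma$ known.

(c) *Smooth*: $P_\theta$ has a positive density $f(x|\theta)$ on the line, twice continuously differentiable in $\theta$, with $|\partial_\theta f|+|\partial_\theta^2f|\leqslant Cf$. Each power $\theta^j$ has an unbiased estimator with finite variance. Logistic errors are an example.

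Write $m_j=\int\theta^j\,\mathrm dG$ and $\mathbf m_j=(m_1,\dots,m_j)$. Let $\mathcal U_j$ be the set of functions $g(X)$ for which $E_\theta g^2$ is bounded and $E_\theta g$ is a monic polynomial in $\theta$ of degree $j$. Define

$$v_j(G)=\inf_{g\in\mathcal U_j}\int E_\theta g^2\;G(\mathrm d\theta). \tag{2}$$

If $\mathbf m_{j-1}$ is known, the sample mean of any $g\in\mathcal U_j$ yields an unbiased estimator of $m_j$, and $v_j/n$ is the infimum of the variances so obtained. Appendix A shows that, for $G$ of full support, $v_1\cdots v_j$ is the determinant of the efficient covariance matrix for $\mathbf m_j$. Thus $1/v_j$ is the information about $m_j$ when the earlier moments are known and everything else is a nuisance. This is the quantity that enters Berger and Bernardo's rule, which we adopt unchanged.

*Definition 1.* A prior $\Pi$ is a *reference prior* if, for every $j$, $\log v_j$ is integrable and, given $\mathbf m_{j-1}$, the moment $m_j$ has a positive density on its range which satisfies

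$$\pi_j(m_j|\mathbf m_{j-1})\propto\exp\{-\tfrac12E_\Pi(\log v_j\,|\,\mathbf m_j)\}. \tag{3}$$

The rule is unaffected by smooth triangular reparameterization, so central moments or cumulants give the same priors.

In finite dimensions, equation (3) is solved from the last parameter backwards. Here there is no last parameter. We may instead stop at depth $J$, supply a conditional distribution for the later moments given $\mathbf m_J$, and apply equation (3) for $j=J,J-1,\dots,1$. We call this a *run* of depth $J$, and we call the supplied distribution its *terminal distribution*.

### 2.1. Canonical moments and Dirichlet processes

Given $\mathbf m_{j-1}$, the moment $m_j$ ranges over an interval $[m_j^-,m_j^+]$. The $j$th canonical moment is $p_j=(m_j-m_j^-)/(m_j^+-m_j^-)$, and $q_j=1-p_j$. We use the following facts (Dette and Studden, 1997).

Distributions with infinite support correspond one to one with sequences in $(0,1)^\infty$. Each $m_j$ is a polynomial in $p_1,\dots,p_j$, so the correspondence extends to a continuous map from $[0,1]^\infty$ onto the set of all distributions, with the weak topology. Two different sequences have the same image exactly when they agree up to and including a coordinate equal to 0 or 1. Finally,

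$$m_j^+-m_j^-=\prod_{i<j}p_iq_i,\qquad \min_P\int P^2\,\mathrm dG=p_{2j}\prod_{i<2j}p_iq_i, \tag{4}$$

where the minimum is over monic polynomials of degree $j$. Since $p_j$ is an affine function of $m_j$ given the earlier moments, equation (3) may be read as an equation for the conditional density of $p_j$.

Let $K(x)=\int_0^{\pi/2}(1-x\sin^2u)^{-1/2}\,\mathrm du$ be the complete elliptic integral. Define measures on $[0,1]$, of total masses 1/2 and 1, by

$$\alpha_{1/2}[0,x]=\frac1\pi\arctan\frac{K(x)}{K(1-x)},\qquad \alpha_1[0,x]=\frac12+\frac1\pi\arctan\Big(\frac1\pi\log\frac{x}{1-x}\Big). \tag{5}$$

Under $\alpha_1$, the logit of $\theta$ is Cauchy with scale $\pi$. We write $\mathrm{Dir}(\alpha)$ for the Dirichlet process with base measure $\alpha$.

The next lemma is a version of the phenomenon found by Nakano *et al.* (2026). We give a short proof for the parameters that we need. The identification of the base measure is the standard inversion for Dirichlet means (Cifarelli and Regazzini, 1990; Diaconis and Kemperman, 1996).

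*Lemma 1.* Let $c=1/2$ or $c=1$. The canonical moments of $G$ are independent $\mathrm{Be}(c,c)$ variables if and only if $G\sim\mathrm{Dir}(\alpha_c)$.

*Proof.* Let $x_1,\dots,x_N$ in $(0,1)$ have density proportional to

$$\prod_{i<l}|x_i-x_l|^\beta\prod_i\{x_i(1-x_i)\}^{\beta/4-1}.$$

Independently, let the weights $y_1,\dots,y_N$ be symmetric Dirichlet with parameter $\beta/2$. Then the canonical moments $p_1,\dots,p_{2N-1}$ of $G_N=\sum y_i\delta_{x_i}$ are independent, and $p_j$ is symmetric beta with parameter $(2N-j)\beta/4$ (Gamboa and Rouault (2010), lemma 4.7). Take $\beta=2c/N$. Then $G_N$ converges in distribution to the random measure $G$ with independent $\mathrm{Be}(c,c)$ canonical moments.

Given the $x_i$, we also have $G_N\sim\mathrm{Dir}(cL_N)$, where $L_N=N^{-1}\sum\delta_{x_i}$. The $x_i$ are the eigenvalues of the tridiagonal matrix $T$ of recurrence coefficients for the orthogonal polynomials of $G_N$. Row $i$ of $T$ depends only on $p_{2i-4},\dots,p_{2i}$. Hence $\int x^r\,\mathrm dL_N=N^{-1}\sum_i(T^r)_{ii}$ is an average of bounded terms with a fixed range of dependence, and its variance is $O(1/N)$. Along a subsequence, $L_N$ therefore converges in probability to a non-random limit. The Dirichlet process is continuous in its base measure (Sethuraman and Tiwari, 1982), so $G\sim\mathrm{Dir}(\alpha)$ for some $\alpha$ of mass $c$.

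To find $\alpha$, we use the identity of Cifarelli and Regazzini (1990),

$$E(z-m_1)^{-c}=\exp\Big\{-\int\log(z-y)\,\alpha(\mathrm dy)\Big\},\qquad \operatorname{Im}z>0.$$

Let $z$ descend to a continuity point $x\in(0,1)$ of $\alpha$. The argument of the right-hand side tends to $-\pi\alpha(x,1]$. On the left, $m_1=p_1\sim\mathrm{Be}(c,c)$. For $c=1$ the limit is $\log\{x/(1-x)\}-\mathrm i\pi$. For $c=1/2$ it is

$$\int_0^x\frac{\mathrm dm}{\pi\sqrt{m(1-m)(x-m)}}-\mathrm i\int_x^1\frac{\mathrm dm}{\pi\sqrt{m(1-m)(m-x)}}=\frac2\pi\{K(x)-\mathrm iK(1-x)\}.$$

Comparing arguments gives formulae (5). The converse holds because the canonical moments are functions of $G$. □

### 2.2. Direct observation

*Theorem 1.* Under likelihood (a), $\mathrm{Dir}(\alpha_{1/2})$ is a reference prior. It is the only reference prior with independent canonical moments.

Moreover, consider a run of depth $J$ whose terminal distribution makes the later canonical moments independent of the first $J$, with each $\log(p_iq_i)$ integrable. It gives $\mathbf m_J$ exactly the distribution that it has under $\mathrm{Dir}(\alpha_{1/2})$.

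*Proof.* Here $\mathcal U_j$ is the set of monic polynomials of degree $j$. By expression (4),

$$\log v_j=\sum_{i\leqslant j}\log(p_iq_i)+\sum_{j<i<2j}\log(p_iq_i)+\log p_{2j}.$$

All the terms are negative, so $\log v_j$ is integrable exactly when each term is. If $(p_{j+1},p_{j+2},\dots)$ is independent of $(p_1,\dots,p_j)$, the last two terms have a constant conditional expectation. Equation (3) then says that $p_j$ has conditional density proportional to $(p_jq_j)^{-1/2}$. Thus a prior with independent canonical moments is a reference prior if and only if they are all $\mathrm{Be}(\tfrac12,\tfrac12)$, and lemma 1 identifies it. The statement about runs follows from the same calculation, applied for $j=J,\dots,1$ in turn. □

### 2.3. Indirect observation

Under direct observation, $v_j$ vanishes at both ends of the range of $m_j$, as the variance of a binomial proportion does. This is the source of the parameter 1/2. Observation error removes the effect. The earlier moments then almost determine $v_j$, so $m_j$ is almost uniform on its range, and lemma 1 points to mass 1.

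*Theorem 2.* Under likelihood (b) or (c) there is exactly one reference prior $\Pi^*$. It has a continuous density $w(G)$ with respect to $\mathrm{Dir}(\alpha_1)$, and

$$\exp(-\varepsilon/2)\leqslant w\leqslant\exp(\varepsilon/2)$$

for a finite constant $\varepsilon$. Runs of depth $J$ converge weakly to $\Pi^*$ as $J\to\infty$, whatever their terminal distributions. For the normal likelihood,

$$\varepsilon\leqslant4\sum_{j\geqslant1}\frac{\exp(2\sqrt j/\sigma)}{j!}\Big(\frac{\sqrt j}{2\sigma}\Big)^j, \tag{6}$$

which tends to 0 as $\sigma\to\infty$.

*Proof.* Let $\varepsilon_{j,l}$ be the supremum of $|\log v_j(G)-\log v_j(G')|$ over pairs of distributions with the same first $l$ moments. Put $\varepsilon_j=\varepsilon_{j,j-1}$ and $\varepsilon=\sum\varepsilon_j$.

*Step 1: each $\log v_j$ is finite and continuous, and $\varepsilon<\infty$.* Fix $g\in\mathcal U_j$ and put $Q(\theta)=E_\theta g^2$.

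In the normal case, completeness shows that $g$ is a polynomial of degree $j$. Expansion in Hermite polynomials gives $E_\theta(P')^2\leqslant\lambda^2E_\theta P^2$ for every polynomial $P$ of degree at most $j$, where $\lambda=\sqrt j/\sigma$. Leibniz's formula and the Cauchy–Schwarz inequality then give

$$|Q^{(r)}(\theta)|=\Big|\sum_{i=0}^r\binom ri E_\theta\big(g^{(i)}g^{(r-i)}\big)\Big|\leqslant(2\lambda)^rQ(\theta).$$

In case (c), differentiation under the integral gives $|Q'|\leqslant CQ$ and $|Q''|\leqslant CQ$.

In both cases $|Q'|\leqslant LQ$, with $L$ free of $g$, and so $\max Q\leqslant \mathrm e^L\min Q$. Writing $W$ for the Wasserstein distance of order 1, we obtain

$$\int Q\,\mathrm dG\leqslant\{1+L\mathrm e^LW(G,G')\}\int Q\,\mathrm dG'.$$

The same inequality passes to the infimum $v_j$. Jensen's inequality and expression (4) show that $v_j>0$ at distributions with infinite support. Hence $v_j$ is positive everywhere and $\log v_j$ is continuous.

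Next suppose that $Q$ lies within $\eta_j\min Q$ of a polynomial of degree less than $j$, with $\eta_j$ free of $g$. If $G$ and $G'$ share $j-1$ moments, then $\int Q\,\mathrm dG\leqslant(1+2\eta_j)\int Q\,\mathrm dG'$. Therefore $\varepsilon_j\leqslant2\eta_j$.

In the normal case, interpolation at $j$ Chebyshev points has error at most $2\cdot4^{-j}\max|Q^{(j)}|/j!$. We may thus take $\eta_j=2\mathrm e^{2\lambda}(\lambda/2)^j/j!$. This gives bound (6), which is finite because $j!\geqslant(j/\mathrm e)^j$. In case (c), Jackson's approximation theorem gives $\eta_j=O(j^{-2})$.

*Step 2: runs forget their terminal distributions.* Regard $v_j$ as a continuous function on $[0,1]^\infty$. In a run, the conditional density of $p_j$ is

$$\pi_j=\frac{\exp U_j}{\int\exp U_j\,\mathrm dp_j},\qquad U_j=-\tfrac12E(\log v_j\,|\,p_1,\dots,p_j).$$

For fixed $p_1,\dots,p_{j-1}$, the function $\log v_j$ varies by at most $\varepsilon_j$. It follows that

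$$|\log\pi_j|\leqslant\varepsilon_j/2. \tag{7}$$

Consider two runs of depth $J$. Put $d_j=\sup|\log\pi_j-\log\pi_j'|$ and $S_j=d_{j+1}+\dots+d_J$. Their conditional distributions for $(p_{j+1},\dots,p_J)$, given $(p_1,\dots,p_j)$, are within $1-\exp(-S_j)\leqslant S_j$ in total variation. Exchanging these distributions alters $U_j$ by at most $\varepsilon_jS_j/2$. Exchanging the terminal distributions alters it by at most $\varepsilon_{j,J}/2$. Normalization at most doubles the difference, so $d_j\leqslant\varepsilon_jS_j+\varepsilon_{j,J}$. Equivalently,

$$S_{j-1}\leqslant(1+\varepsilon_j)S_j+\varepsilon_{j,J}.$$

Starting from $S_J=0$, we obtain

$$\sum_{j\leqslant J}d_j\leqslant\delta_J,\qquad\text{where }\ \delta_J=\mathrm e^\varepsilon\sum_{j\leqslant J}\varepsilon_{j,J}. \tag{8}$$

For fixed $j$, uniform continuity of $\log v_j$ gives $\varepsilon_{j,J}\to0$. Also $\varepsilon_{j,J}\leqslant\varepsilon_j$ for $j\leqslant J$. By dominated convergence, $\delta_J\to0$.

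*Step 3: existence.* Let $\pi_j^J$ come from the run of depth $J$ in which the later canonical moments are independent and uniform. These functions are continuous. A deeper run is also a run of depth $J$, with another terminal distribution. By inequality (8), there are continuous limits $\pi_j$ with

$$\sum_{j\leqslant J}\sup|\log\pi_j^J-\log\pi_j|\leqslant\delta_J.$$

By inequality (7), $w=\prod_j\pi_j$ converges uniformly and obeys the stated bounds. Let $\Pi^*$ have density $w$ with respect to the product of uniform distributions, which is $\mathrm{Dir}(\alpha_1)$ by lemma 1. Its conditional densities are the $\pi_j$. Since $\prod_{j<i\leqslant J}\pi_i^J$ converges uniformly to $\prod_{i>j}\pi_i$, equation (3) passes to the limit.

If $p_l$ is 0 or 1, then $G$ does not depend on the later coordinates, and so $\pi_j=1$ for $j>l$. Thus $w$ takes the same value on sequences with the same image $G$. By compactness it is a continuous function of $G$.

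*Step 4: convergence and uniqueness.* By inequality (8), every run of depth $J$ has $\sum_{j\leqslant J}\sup|\log\pi_j'-\log\pi_j|\leqslant\delta_J$. The distribution of each $\mathbf m_j$ therefore converges to its distribution under $\Pi^*$, which gives weak convergence.

Under any reference prior, $(p_1,\dots,p_J)$ has a positive density. Take as terminal distribution that prior's own conditional distribution for the later coordinates. Backward induction shows that the resulting run reproduces its first $J$ conditional densities almost everywhere. Letting $J\to\infty$ shows that the prior is $\Pi^*$. □

### 2.4. Circular data

The measures (5) pile up near the ends of the interval. On the circle there are no ends, and the natural parameters are the trigonometric moments $m_j=\int\mathrm e^{\mathrm ij\theta}\,\mathrm dG$. We treat each as a group of two real parameters. Given the earlier moments, $m_j$ ranges over a disc of radius $\prod_{i<j}(1-|p_i|^2)$, where $p_j$ now denotes its relative position, a point of the unit disc. The facts about the map from sequences to distributions carry over (Gamboa and Rouault (2010), section 3.1).

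Let $X_i=\theta_i+e_i$ modulo $2\pi$, where the errors have a known density $k$ with non-zero Fourier coefficients $\hat k_j$. Then $\mathrm e^{\mathrm ijX}/\hat k_j$ is unbiased for $m_j$. The rule for groups is equation (3) with $v_j$ a determinant. Specifically, $v_j$ is $|\hat k_j|^{-4}$ times the determinant of the residual covariance matrix of $(\cos jX,\sin jX)$, after regression on trigonometric polynomials of degree less than $j$.

*Theorem 3.* Suppose in addition that $k$ is positive and twice continuously differentiable. Then there is exactly one reference prior, and all runs converge weakly to it. It has a continuous density, bounded away from 0 and ∞, with respect to the Dirichlet process whose base measure is uniform with total mass 1.

*Proof.* The density of $X$ is $f_G(x)=\int k(x-\theta)\,G(\mathrm d\theta)\geqslant\min k$, so $v_j$ is positive and continuous. If $G$ and $G'$ share $j-1$ moments, Jackson's theorem applied to $k$ gives $f_G\leqslant(1+Cj^{-2})f_{G'}$. The residual covariance matrices obey the same inequality, and hence $\varepsilon_j=O(j^{-2})$. Steps 2–4 of the previous proof now apply with the disc in place of $[0,1]$.

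It remains to identify the prior under which the $p_j$ are independent and uniform on the disc. Take $N$ points $z_i$ on the circle with density proportional to $\prod_{i<l}|z_i-z_l|^\beta$, and give them independent symmetric Dirichlet weights with parameter $\beta/2$. Then $p_1,\dots,p_N$ are independent, and for $j<N$ the density of $p_j$ is proportional to $(1-|p|^2)^{\beta(N-j)/2-1}$. The points are the eigenvalues of a five-diagonal unitary matrix, each row of which depends on a bounded number of neighbouring $p_j$ (Killip and Nenciu (2004), proposition 4.2 and theorem 1). With $\beta=2/N$, the proof of lemma 1 shows that the limit is a Dirichlet process of mass 1. Rotational invariance makes its base measure uniform. □

The wrapped normal and von Mises distributions satisfy these conditions.

### 2.5. Missing information

Equation (3) is meant to maximize the information that the data supply about $m_j$ when the earlier moments are known. Its usual justification rests on asymptotic normality in finite dimensions (Clarke and Barron, 1994; Clarke and Yuan, 2004), which we cannot take for granted. We therefore verify the property directly. Let $I_{n,j}(\Pi)$ be the mutual information between $m_j$ and $(X_1,\dots,X_n)$, conditional on $\mathbf m_{j-1}$.

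*Theorem 4.* Let $\Pi^*$ be the prior of theorem 1, 2 or 3, and fix $j$. Form $\Pi'$ by replacing $\pi_j$ with another conditional density $\pi_j'$, keeping the distribution of $\mathbf m_{j-1}$ and that of $G$ given $\mathbf m_j$. If $\kappa=E_{\Pi'}\log(\pi_j'/\pi_j)$ is finite, then

$$\lim_{n\to\infty}\{I_{n,j}(\Pi^*)-I_{n,j}(\Pi')\}=\kappa.$$

This limit is positive unless $\Pi'=\Pi^*$.

*Proof.* Both priors have finite Kullback–Leibler divergence from the relevant Dirichlet process. Apply formula (10) of Appendix A to $\mathbf m_j$ and to $\mathbf m_{j-1}$, and subtract. With $H$ denoting entropy and $d_0$ the dimension of $m_j$, either prior satisfies

$$I_{n,j}=\frac{d_0}2\log\frac n{2\pi\mathrm e}+H(m_j|\mathbf m_{j-1})-\frac12E\log v_j+o(1). \tag{9}$$

Let $Z(\mathbf m_{j-1})$ be the normalizing constant in equation (3). Under both priors,

$$-\tfrac12E(\log v_j|\mathbf m_j)=\log\pi_j+\log Z.$$

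The second and third terms of expansion (9) thus sum to $E\log Z$ under $\Pi^*$ and to $E\log Z-\kappa$ under $\Pi'$. The value of $E\log Z$ is common to both. □

## 3. Choice of the base measure

For means known to lie in $[a,b]$ and observed with normal errors of known variance, theorem 2 supplies a default with no tuning parameter. Use a Dirichlet process of mass 1, and draw new cluster locations as

$$a+\frac{b-a}{1+\exp(-\pi Y)},$$

with $Y$ standard Cauchy. Every posterior probability under this default is within a factor $\mathrm e^{\varepsilon}$ of its reference value. The difference disappears in large samples, whatever the true distribution.

*Corollary 1.* In the setting of theorem 2 or 3, let the data be generated from any $G_0$ on the parameter space. The total variation distance between the reference posterior and the posterior under the corresponding Dirichlet process tends to 0 almost surely.

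*Proof.* The log-ratio $\log(f_G/f_{G_0})$ of the densities of $X$ is continuous in $G$. It is bounded by a constant, or by $C(1+|x|)$ in the normal case. The Kullback–Leibler divergence is therefore continuous at $G_0$, and the Dirichlet process has full weak support. The map from $G$ to the distribution of $X$ is a continuous injection on a compact space. By Schwartz (1965), the Dirichlet process posterior concentrates on weak neighbourhoods of $G_0$. The reference posterior has density $w/E(w|X_1,\dots,X_n)$ with respect to it, and $w$ is continuous and positive. □

The reweighting by $w$ also leaves the local mass intact. Under $\mathrm{Dir}(\alpha)$ with $\alpha$ non-atomic, the number of distinct values among $\theta_1,\dots,\theta_n$ in an interval $B$, divided by $\log n$, tends almost surely to $\alpha(B)$ (Korwar and Hollander, 1973). By absolute continuity, the reference prior has the same limit. On a circle of circumference $L$, the reference rule thus selects the constant local mass $1/L$.

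For direct observation we can pass to the whole line, in two ways. The first rescales $[0,1]$ to $[-b,b]$ and lets $b\to\infty$. If $s$ of the $n$ observations are at most $x$, conjugacy shows that the posterior distribution of $G(-\infty,x]$ tends to $\mathrm{Be}(s+\tfrac14,n-s+\tfrac14)$. This is the Bayesian bootstrap with a quarter of an observation at each infinity.

The second way preserves local mass. Cut the line into cells of width $\ell$, and suppose that $G$ is carried by $r$ of them. Take the cell probabilities $u_1,\dots,u_r$ as a first group of parameters. Follow them with the moments of the within-cell distributions $G_1,\dots,G_r$, in any order that is increasing within each cell. The determinant $v$ for the first group is the multinomial one, $\prod u_i$. For the $j$th moment in cell $i$, $v$ is $v_j(G_i)/u_i$.

*Corollary 2.* Let $\alpha^{(r)}$ place a rescaled copy of $\alpha_{1/2}$ on each of the $r$ cells. For direct observation and this ordering, $\mathrm{Dir}(\alpha^{(r)})$ is a reference prior. If it is used for the $\theta_i$ in a normal likelihood, then, as the cells exhaust the line, the posterior distribution on partitions of the $\theta_i$ converges. The limit is that of the LIMDIR model with periodic base measure $\alpha^{(\infty)}$, whose average local mass is $1/(2\ell)$.

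*Proof.* Under $\mathrm{Dir}(\alpha^{(r)})$ the cell probabilities have density proportional to $\prod u_i^{-1/2}$, as equation (3) requires. The $G_i$ are independent of them and of one another, and each is a copy of $\mathrm{Dir}(\alpha_{1/2})$. The remaining equations follow as in theorem 1.

The posterior probability of a partition is proportional to the product, over its clusters $S$, of

$$(|S|-1)!\int\prod_{i\in S}f(X_i|\theta)\,\alpha^{(r)}(\mathrm d\theta).$$

Each integral increases to a finite positive limit. □

## 4. Conclusions

The Dirichlet process is usually chosen for its tractability. For a distribution on a bounded interval, it also emerges from maximizing the missing information about one moment after another. The total mass selected is 1/2 for direct observation and 1 for observation through the likelihoods considered here. In the second case the likelihood affects only a bounded reweighting.

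These conclusions have limits. Like every ordered reference prior, ours depend on the ordering, as corollary 2 illustrates. Taking the moments one at a time matters: a jointly uniform distribution on the first $J$ moments collapses onto a single distribution as $J$ grows (Chang *et al.*, 1993). For direct observation, we have proved uniqueness only among priors with independent canonical moments. We have not treated an unknown error variance.

Nor have we found the reference prior for indirectly observed means on the whole line. On an interval of length $L$, the local mass of $\alpha_1$ at the centre is $4/(\pi^2L)$, and bound (6) deteriorates as $L/\sigma$ grows. The limit $L\to\infty$ therefore needs a separate analysis. Corollary 2 yields a LIMDIR model, but it is derived from the direct problem.

## Appendix A

This appendix derives the posterior entropy that was used in theorem 4. Let $D=\mathrm{Dir}(\alpha)$ be the Dirichlet process of theorem 1, 2 or 3, with total mass $M$. Let $\Pi$ have density $\omega$ with respect to $D$, with $E\log\omega<\infty$. Unmarked expectations are under $\Pi$. Fix $j$, and write $\mu=\mathbf m_j=\int\tau\,\mathrm dG\in\mathbf R^d$, where $\tau$ lists the powers of $\theta$ or the sines and cosines. With $\mathbf X=(X_1,\dots,X_n)$, we show that

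$$H(\mu|\mathbf X)+\frac d2\log n\;\to\;E\,\Phi(G),\qquad \Phi(G)=\frac d2\log(2\pi\mathrm e)+\frac12\sum_{i\leqslant j}\log v_i(G). \tag{10}$$

Almost surely $G$ has full support. It is also a function of $X_1,X_2,\dots$, since each moment has an unbiased estimator.

Up to constants, $\log\det\operatorname{cov}_G(\tau)$ and the log-Jacobian from canonical moments to $\mu$ are finite sums of terms $\log p_i$ and $\log q_i$, or $\log(1-|p_i|^2)$ on the circle. These terms have exponential moments of small order under $D$, and so are integrable under $\Pi$. It follows also that $\mu$ has finite prior entropy.

### A.1. The efficient covariance matrix

Call $g(X)$ unbiased if $E_\theta|g|^2$ is bounded and $E_\theta g=\tau(\theta)$ for all $\theta$. Fix $G$ of full support. Let $\mathcal T$ be the closure, in $L^2$ of the distribution of $X$, of the functions $E_G\{\varphi(\theta)|X\}$ with $\varphi$ continuous. Project the components of an unbiased function onto $\mathcal T$, and call the result $g^*$.

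The residual $b$ satisfies $E_\theta b=0$ for $G$-almost every $\theta$. Under direct observation this gives $b=0$. In the normal case $E_\theta b$ is analytic, so completeness gives $b=0$. In the other cases the likelihood ratios are bounded and $E_\theta b$ is continuous, so it vanishes everywhere. Thus $g^*$ is unbiased in every case.

Any unbiased estimator of 0 is orthogonal to $\mathcal T$. Hence $\Sigma(G)=\operatorname{cov}_G(g^*)$ is the smallest covariance matrix of an unbiased function. Successive regression of the components of $g^*$ on their predecessors gives $\det\Sigma=v_1\cdots v_j$. Therefore $\Phi=\tfrac12\log\det(2\pi\mathrm e\Sigma)$. This is integrable, because $\Sigma$ lies between $\operatorname{cov}_G(\tau)$ and a fixed matrix.

### A.2. The upper bound

For unbiased $g$ and positive definite $S$, put

$$\Phi_{g,S}(G)=\tfrac12\log\det(2\pi S)+\tfrac12\operatorname{tr}\{S^{-1}\operatorname{cov}_G(g)\}.$$

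These functions are continuous in $G$, and their infimum is $\Phi$. By separability a countable subfamily has the same infimum. By monotone convergence, for any $\eta>0$ a finite subfamily has $E\min\Phi_{g,S}\leqslant E\Phi+\eta$.

Let $A=A(G)$ index the minimizing pair. Compare the conditional density of $\mu$ with the normal density centred at the sample mean of $g$ and with covariance $S/n$. This gives

$$H(\mu|\mathbf X,A)\leqslant E\Phi+\eta-\frac d2\log n.$$

Now $H(\mu|\mathbf X)\leqslant H(\mu|\mathbf X,A)+H(A|\mathbf X)$, and $H(A|\mathbf X)\to0$ by martingale convergence. This proves the upper bound in formula (10).

### A.3. The lower bound

For continuous $\varphi$ with values in $\mathbf R^d$, define

$$C_\varphi=\operatorname{cov}_G(\tau,\varphi),\qquad V_\varphi=\operatorname{cov}_G\{E_G(\varphi|X)\},\qquad \Psi_\varphi=\frac12\log\frac{(2\pi\mathrm e)^d(\det C_\varphi)^2}{\det V_\varphi}.$$

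Since $C_\varphi=\operatorname{cov}\{g^*,E_G(\varphi|X)\}$, the matrix $V_\varphi$ is non-singular whenever $C_\varphi$ is, and $\Psi_\varphi\leqslant\Phi$. Letting $E_G(\varphi|X)$ approach $g^*$ shows that the supremum of $\Psi_\varphi$ over a fixed countable dense set of $\varphi$ is $\Phi$.

Suppose first that $\Pi$ is concentrated on a set $\mathcal E$ of one of two types. Either $\varphi=\tau$ and $\mathcal E$ is the set of distributions with full support, or $\mathcal E$ is the set where the least singular value of $C_\varphi$ is at least some $\delta>0$. We show that

$$\liminf_n\Big\{H(\mu|\mathbf X)+\frac d2\log n\Big\}\geqslant E\Psi_\varphi. \tag{11}$$

For $t\in\mathbf R^d$, let $G_t(\mathrm d\theta)=\exp\{t\cdot\varphi(\theta)-\psi(t)\}\,G(\mathrm d\theta)$, where $\psi(t)=\log\int\mathrm e^{t\cdot\varphi}\,\mathrm dG$. Under $D$, the distribution of $G_{-t}$ has density $\exp\{t\cdot\int\varphi\,\mathrm d\alpha-M\psi(t)\}$ with respect to $D$. For step functions $\varphi$ this is a calculation with the finite Dirichlet distribution, and the general case follows by uniform approximation; see also Tsilevich *et al.* (2001). Including the data, we have for non-negative $F$

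$$E_DF(G_{-t},\mathbf X)=E_D\{F(G,\mathbf X)R_t\}, \tag{12}$$

where

$$R_t=\exp\Big\{t\cdot\!\int\varphi\,\mathrm d\alpha-(M+n)\psi(t)\Big\}\prod_{i=1}^nE_G(\mathrm e^{t\cdot\varphi}|X_i).$$

Fix $a\geqslant1$ and let $B_n$ be the ball $|t|\leqslant a/\sqrt n$. Put

$$\Delta(G)=|\det C_\varphi(G)|\,1_{\mathcal E}(G),\qquad\Lambda=\Delta(G)\int_{B_n}R_t\,\mathrm dt.$$

The map $t\mapsto\mu(G_{-t})$ has derivative $-C_\varphi(G_{-t})$, which is Lipschitz in $t$ uniformly in $G$. For $n$ beyond a bound that is free of $G$, the map is injective on $B_n$ whenever some $t\in B_n$ has $G_{-t}\in\mathcal E$. For the first type of $\mathcal E$, this holds because the map is the gradient of a strictly concave function. For the second, it holds because the derivative varies by less than $\delta$ over $B_n$.

Let $\pi(\cdot|\mathbf X)$ be the posterior density of $\mu$ under $\Pi$, and put $\omega_n=E_D(\omega|\mathbf X)$. Identity (12) and a change of variables give

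$$E_D\{\omega_n\,\pi(\mu|\mathbf X)\,\Lambda\}=E_D\Big[\omega_n\int_{B_n}\pi\{\mu(G_{-t})|\mathbf X\}\,\Delta(G_{-t})\,\mathrm dt\Big]\leqslant E_D\,\omega_n=1.$$

Thus $E\{\pi(\mu|\mathbf X)\Lambda\omega_n/\omega\}\leqslant1$, and Jensen's inequality yields

$$H(\mu|\mathbf X)\geqslant E\log\Lambda-E\log(\omega/\omega_n). \tag{13}$$

The last term equals $E_D(\omega\log\omega)-E_D(\omega_n\log\omega_n)$. It tends to 0 by martingale convergence and Fatou's lemma.

It remains to evaluate $E\log\Lambda$. Since $\varphi$ is bounded, Taylor expansion and the law of large numbers give, for fixed $G$ and uniformly in $|s|\leqslant a$,

$$\log R_{s/\sqrt n}=s\cdot Z_n-\tfrac12s^{\mathrm T}V_\varphi s+o_P(1).$$

Here $Z_n=n^{-1/2}\sum_i\{E_G(\varphi|X_i)-\int\varphi\,\mathrm dG\}$ converges in distribution to $Z\sim N(0,V_\varphi)$.

There is also a uniform lower bound. By Jensen's inequality and the boundedness of $\varphi$, $\log R_t$ exceeds a linear function of $t$ minus $(M+n)\sup|\varphi|^2|t|^2/2$. The exponential of a linear function has average at least 1 over a centred ball. Hence $n^{d/2}\int_{B_n}R_t\,\mathrm dt$ is bounded below by a positive constant. Fatou's lemma now gives

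$$\liminf_nE\log(n^{d/2}\Lambda)\geqslant E\log|\det C_\varphi|+E\log\int_{|s|\leqslant a}\exp(s\cdot Z-\tfrac12s^{\mathrm T}V_\varphi s)\,\mathrm ds.$$

As $a\to\infty$, the integral increases to $(2\pi)^{d/2}(\det V_\varphi)^{-1/2}\exp(Z^{\mathrm T}V_\varphi^{-1}Z/2)$. The right-hand side therefore increases to $E\Psi_\varphi$. With inequality (13), this proves inequality (11).

For general $\Pi$, consider $\Psi_\tau$ together with the countably many functions that equal $\Psi_\varphi$ on a set of the second type, with $\delta$ rational, and equal $-\infty$ elsewhere. Their supremum is $\Phi$, and $\Psi_\tau$ is integrable. By monotone convergence, the maximum of a finite subfamily containing $\Psi_\tau$ has expectation at least $E\Phi-\eta$. Let $A$ index the maximizer. Each conditional prior $\Pi(\cdot|A)$ has finite divergence from $D$ and satisfies the hypothesis of inequality (11). Since $H(\mu|\mathbf X)\geqslant H(\mu|\mathbf X,A)$, averaging over $A$ and letting $\eta\to0$ completes the proof of formula (10). □
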